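# CoverQueue: Nearly Tight Bounds on the Privacy Gained by Delaying Activations in Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous split learning keeps activations in a bounded queue, and CommuteProp (Chen et al., 2026) reports that the resulting staleness strengthens existing privacy defenses. We determine how large such a gain can be in $(\varepsilon,\delta)$-differential privacy, for the forward messages of a frozen client head on an unbounded stream. A dispatcher may delay each randomized activation by at most $\tau$ steps, but may not alter, add or drop messages. We take $\tau$ large and $\delta=\tau^{-a}$ for a fixed $a\ge2$.

For Gaussian noise of fixed variance on the unit ball of $\mathbb R^d$, with $d\ge\tau^{\Omega(1)}$, the best attainable privacy is
$$\varepsilon=\min\{d,\tau\}^{1/6}\,\tau^{-2/3+o(1)}.$$
For locally private defenses with a fixed privacy parameter, $N$ possible records and $k$ possible messages, the worst-case optimum is $\min\{\sqrt{\min(N,k)}/\tau,\ (\log N)^{1/6}\tau^{-2/3},\ \tau^{-1/2}\}$, up to powers of $\log\tau$. Shuffling the queue, which gives the rate $\tau^{-1/2}$, is therefore nearly optimal for wide activations but can be polynomially suboptimal for narrower ones. The lower bounds allow the dispatcher to know the future. The upper bounds use online dispatchers that read the client's records.

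## 1 Introduction

In Split Learning (SL), a client evaluates the first layers of a model and sends their activations to a server. These activations can be inverted (Chen et al., 2024), so the client protects them with a local defense. CommuteProp (Chen et al., 2026) adds capped queues and a dispatcher to this pipeline in order to hide latency. Its authors also find that it improves an existing defense, and they credit stale activations. Their evidence consists of attack experiments, which leaves open how much privacy any dispatcher could extract from a given staleness cap.

To make this precise, let the defense $R$ turn the record $x_t$ into a message $y_t\sim R_{x_t}$ at time $t$. We study

$$
\varepsilon^*(R,\tau)=\inf\Big\{\varepsilon:\ \begin{array}{l}\text{some online dispatcher releases every }y_t\text{ during }[t,t+\tau]\\ \text{and makes the server's view }(\varepsilon,\delta)\text{-differentially private}\end{array}\Big\}.\tag{1}
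$$

The server receives the same messages under every dispatcher, so (1) isolates the effect of timing.

The natural strategy is to shuffle each group of $\tau$ messages, which gives $\varepsilon$ of order $\tau^{-1/2}$ (Feldman et al., 2021). This looks optimal, since a message can trade places with only $O(\tau)$ others. However, a queue can retain a record's *influence* much longer than it retains the record's message. If the record raises the frequency of some message values, the queue can hold a small surplus of those values and renew the surplus from later traffic. Our dispatcher, **CoverQueue**, does this and then drains the surplus slowly.

Our contributions hold in the model of Section 3.1. (1) We prove a lower bound for every dispatcher with staleness $\tau$. (2) We nearly match it for Gaussian noise in dimension $d\ge\tau^{\Omega(1)}$, and for worst-case locally private defenses with any alphabet sizes. (3) We show that beating $\tau^{-1/2}$ requires content-dependent timing. For a fixed finite locally private defense, reading the messages alone gives the rate $1/\tau$ up to logarithms.

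## 2 Related Works

**Privacy in SL.** DualGuard (Liu et al., 2025) transforms the client's layers and freezes the head during fine-tuning. Chen et al. (2026) combine it with CommuteProp and measure reconstruction quality. They give no formal privacy bound, and we do not use their convergence analysis.

**Amplification by Shuffling and Delay.** Shuffling $n$ locally private messages amplifies privacy by a factor of order $\sqrt n$ (Erlingsson et al., 2019; Balle et al., 2019; Feldman et al., 2021). Random check-ins give a similar square-root rate in the length of a time window (Balle et al., 2020). To our knowledge, $\tau^{-1/2}$ was the best known rate for (1), and no lower bound covered content-dependent timing. Mishra and Venkitasubramaniam (2013) optimize finite-buffer mixes for random arrivals under an entropy criterion. Goldberg et al. (2022) use delays to hide when events occur. The closest idea to our construction is due to Chan et al. (2019), who steer a buffer with private prefix sums to hide memory accesses. In our setting the released contents are visible as well.

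**Private Query Release.** We use the privacy blanket (Balle et al., 2019), the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011), and a variant of private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012). The lower bound uses fingerprinting in the form of Bun et al. (2017). Grouping records and tensoring queries follows Bun et al. (2014) and Lyu and Talwar (2025). What we add is a reduction in each direction between bounded delay and query release, and the rates that follow.

## 3 Methodology

### 3.1 Dispatching Model

Records $x_1,x_2,\dots$ arrive in a fixed order, one per step. The messages $y_t\sim R_{x_t}$ are independent and lie in a finite or Euclidean space. The kernel $R$ does not change over time, as is the case for a frozen head.

A *$\tau$-dispatcher* is a randomized rule that releases each $y_t$, unchanged, at some time in $\{t,\dots,t+\tau\}$. An *online* dispatcher reads only past and present records and messages. A general one may read all of them. The server sees the multiset released at each time, without the original indices.

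Write $P\preceq_{\varepsilon,\delta}P'$ if $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$. A dispatcher is *$(\varepsilon,\delta)$-private* if the server's views satisfy this relation for every two streams that differ in one record. Throughout,
$$a\ge2\text{ is fixed},\qquad\delta=\tau^{-a},\qquad\ell=(a+4)\log\tau .$$

### 3.2 Two Phase Holding Scheme

Suppose that each $R_x$ is close in total variation to a mixture
$$\tilde R_x=\gamma\mu+(1-\gamma)f_x\mu,\tag{2}$$
where $\mu$ does not depend on $x$ and $f_x\le\Lambda$ is a probability density with respect to $\mu$.

Given $(x_t,y_t)$, the dispatcher samples a *shadow* $\tilde y_t\sim\tilde R_{x_t}$, maximally coupled with $y_t$. It then samples, from its conditional law, a flag $\xi_t$ that records the mixture component of the shadow. The flags are i.i.d. and equal $0,1,2$ with probabilities $1-\gamma,\gamma/2,\gamma/2$.

Given $\xi_t=0$, the shadow has law $f_{x_t}\mu$, and we call the message a *data message*. Given $\xi_t\in\{1,2\}$, it has law $\mu$, and we call the message a *cover message*. Release decisions use the shadows, but the original messages are what is sent.

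Divide time into slots of $m=\lfloor\tau/4\rfloor$ steps, and into epochs of $S$ slots, where $S$ is a power of two. *Job* $e$ owns the messages with flag 0 or 1 in epoch $e$ and those with flag 2 in epoch $e+1$. Number its slots $1,\dots,2S$.

**Phase 1 (Tracking).** For $s\le S$, let $F_s$ be the sum of the functions $f_{x_t}$ over the job's data messages in slots $1,\dots,s$. The job computes a private estimate $\hat F_s$ and holds a surplus of cover messages with density
$$W_s=F_s-\hat F_s .\tag{3}$$
Its expected cumulative output then follows $\hat F_s$ rather than $F_s$.

**Phase 2 (Draining).** For $S<s\le2S$, the surplus decreases linearly:
$$W_s=(2-s/S)\,W_S.\tag{4}$$

### 3.3 CoverQueue Framework

Set
$$\lambda=\lfloor\gamma m/16\rfloor,\qquad h=1+\log_2S,\qquad\kappa=4h\Lambda\ell/\lambda .$$
Whenever a dyadic interval of Phase 1 slots ends, the job estimates its sum by Lemma 4.4, counting cover messages as zero. The estimate $\hat F_s$ is a sum of at most $h$ such estimates. Let $\bar W_s$ be $W_s$ clipped to $[-\lambda/2,\lambda/2]$.

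> **Algorithm 1: CoverQueue, one job at the end of its slot $s$**
>
> 1. Draw $n_s\sim\mathrm{Poisson}(2\lambda)$.
> 2. If the job has fewer than $4\lambda$ cover messages in this slot, or $|n_1+\dots+n_s-2\lambda s|>2\lambda$, abort: release all its present and future messages without further delay.
> 3. Append the slot's first $2\lambda$ cover messages ($4\lambda$ if $s=1$) to a first-in first-out reservoir.
> 4. Release the slot's other messages and those held from slot $s-1$.
> 5. Remove $n_s$ messages from the reservoir. Hold each one independently with probability $\frac12+\frac{\bar W_s(\tilde y)}{2\lambda}$, where $\tilde y$ is its shadow. Release the rest.
> 6. If $s=2S$, release everything that remains.

All releases at the end of a slot are simultaneous. By slot $s$ the reservoir has received $2\lambda(s+1)$ messages, so Step 2 ensures that Step 5 is feasible. It also ensures that a message entering in slot $s$ leaves the reservoir by slot $s+2$ and is released by slot $s+3$. Every delay is thus less than $4m\le\tau$, with probability one.

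## 4 Privacy Analysis

### 4.1 Preliminary

We use one condition for upper bounds and another for lower bounds. The proofs of the two theorems verify them.

**Assumption 4.1 (Blanket).** *There are a probability measure $\mu$, numbers $\gamma\in(0,\frac12]$ and $\Lambda\ge1$, and a family $\mathcal F$ of at most $N$ probability densities with values in $[0,\Lambda]$, where $N\ge2$. Each $R_x$ is within total variation $e^{-\ell}$ of (2) for some $f_x\in\mathcal F$. There are at most $k\le\infty$ possible messages.*

**Assumption 4.2 (Decoder).** *There are records $x(g,u)$, indexed by $g\in[q]$ and $u\in\{\pm1\}^b$, a map $\phi$ from messages to $\mathbb R^q\otimes\mathbb R^b$, and $K\ge1$, such that $y\sim R_{x(g,u)}$ satisfies*
$$\mathbb E\,\phi(y)=e_g\otimes u/\sqrt b,\qquad\mathbb E\langle z,\phi(y)\rangle^2\le K^2\|z\|^2\quad\text{for all }z.$$

All proofs are in Appendix A.

### 4.2 Lower and Upper Bounds

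At any moment, a dispatcher can withhold only a subset of the last $\tau$ messages. The first lemma shows that no choice of this subset prevents the server from estimating $qb$ statistics of the data.

**Lemma 4.3 (Limit for Every Dispatcher).** *Under Assumption 4.2 with $q^{3/2}b\le\tau$, every $(\varepsilon,\delta)$-private $\tau$-dispatcher, online or not, satisfies*
$$e^\varepsilon-1\ \ge\ \sqrt b\,\Big(\frac{\sqrt q}{2500K^2\tau}-4\delta\Big).$$

The second lemma supplies the estimates used in Phase 1. It is stated for zero-concentrated differential privacy (zCDP).

**Lemma 4.4 (Private Sums).** *Let $\mathcal F$ be as in Assumption 4.1, let $F$ be a sum of $n$ functions from $\mathcal F\cup\{0\}$, and let $\kappa>0$. There is an estimator $\hat F$ that is $\rho$-zCDP under replacement of one summand, with*
$$\mathbb E\int\cosh\frac{\kappa(F-\hat F)}{\Lambda}\,d\mu\le e,\qquad\rho\le\kappa^2\min\{k,\ N+1,\ 2+4\kappa^2n^2\log(N+1)\}.$$

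**Lemma 4.5 (Privacy of CoverQueue).** *Suppose Assumption 4.1 holds with $\Lambda/\gamma\le e^{C_0\sqrt{\log\tau}}$. Let $S\le\lambda/(3\ell)$, and let $\tau$ be large in terms of $a$ and $C_0$. For an absolute constant $C$, CoverQueue is $(\varepsilon,\delta)$-private with*
$$\varepsilon=C\Big(\frac\Lambda\gamma\Big)^2\ell^5\,\frac{\min\{\sqrt N,\sqrt k,S\sqrt{\log N}\}}{\tau}+C\Lambda\sqrt{\frac{\ell}{S\lambda}},$$
*provided that this number is at most 1.*

The first term is the cost of tracking, and the second is the cost of draining. Balancing $S\sqrt{\log N}/\tau$ against $1/\sqrt{S\tau}$ gives $S\approx(\tau/\log N)^{1/3}$, which explains the exponent $2/3$.

### 4.3 Optimal Rates

A defense is *$\varepsilon_0$-locally private* if $R_x\le e^{\varepsilon_0}R_{x'}$ for all $x,x'$. Define
$$\Psi(N,k,\tau)=\min\Big\{\frac{\sqrt{\min(N,k)}}{\tau},\ \frac{(\log N)^{1/6}}{\tau^{2/3}},\ \frac1{\sqrt\tau}\Big\}.$$

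**Theorem 4.6.** *Fix $\varepsilon_0>0$. There are $c,C,\tau_0>0$, depending only on $a$ and $\varepsilon_0$, such that for all $\tau\ge\tau_0$ and $N,k\ge2$,*
$$\frac{c\,\Psi(N,k,\tau)}{(\log\tau)^{1/6}}\ \le\ \sup_R\varepsilon^*(R,\tau)\ \le\ C\,\Psi(N,k,\tau)\log^5\tau .$$
*The supremum is over $\varepsilon_0$-locally private defenses with at most $N$ possible records and $k$ possible messages.*

The exponent $2/3$ also arises for ordinary Gaussian noise on clipped activations.

**Theorem 4.7.** *Fix $\sigma>0$ and $\omega\in(0,1]$. Let $R_x=\mathcal N(x,\sigma^2I_d)$ for $x$ in the unit ball of $\mathbb R^d$. There are $c,C,\tau_0>0$, depending only on $a,\sigma,\omega$, such that for all $\tau\ge\tau_0$ and $d\ge\tau^\omega$,*
$$c\,\frac{\min\{d,\tau\}^{1/6}}{\tau^{2/3}}\ \le\ \varepsilon^*(R,\tau)\ \le\ e^{C\sqrt{\log\tau}}\ \frac{\min\{d,\tau\}^{1/6}}{\tau^{2/3}} .$$

Both lower bounds also hold for dispatchers that know the future.

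## 5 Ablation Study

### 5.1 Dispatchers with Less Information

We now restrict what the dispatcher may read.

**Proposition 5.1.** *Suppose two of the laws $R_x$ are at total variation distance $\Delta>0$, and let $\tau$ be large.*

1. *Every $(\varepsilon,\delta)$-private $\tau$-dispatcher has $\varepsilon\ge c_\Delta/\tau$.*
2. *If its release times are independent of the records and messages, then $\varepsilon\ge c_\Delta/\sqrt\tau$.*
3. *If $R$ is fixed, has finitely many messages, and $\inf_{x,y}R_x(y)>0$, then an online dispatcher that reads only the messages attains $\varepsilon\le C_{R,a}\log^3\tau/\tau$.*

For example, a relay that sees only randomized-response bits can nearly square the amplification of a shuffler with the same latency.

### 5.2 The CommuteProp Setting

Our $\tau$ counts records, so it corresponds to $\tau_{\max}$ times the batch size in Chen et al. (2026). Their simulator uses a constant delay. With a frozen head, a constant delay only shifts the forward messages in time and adds no privacy to them. This agrees with their activation-inversion score (SIP), which is 5.64 with and without staleness.

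Their activations are much wider than their queue is long. In the corresponding regime $d\ge\tau$, Theorem 4.7 says that no redesign of the dispatcher improves on shuffling by more than a factor $\tau^{o(1)}$ for Gaussian noise.

The gains they observe concern gradient-matching attacks on DualGuard. Our worst-case asymptotic bounds neither confirm nor refute those measurements. Our lower bounds remain valid if the server also sees gradients, since it can ignore them. Our upper bounds cover the forward messages only.

## 6 Conclusion and Future Work

For a fixed defense on a stream, we have determined the privacy obtainable from bounded delay, up to lower-order factors, in the settings of Theorems 4.6 and 4.7. The rate lies between $1/\tau$ and $\tau^{-1/2}$, with an intermediate regime of exponent $2/3$.

CoverQueue is a theoretical construction. Its Gaussian version uses a net of size exponential in $d$, and it needs a finite stream to be padded with up to $\tau^2$ public records. Efficient dispatchers, trainable heads and protection of the backward messages remain open. So does the Gaussian rate for $d=\tau^{o(1)}$.

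## Appendix A: Privacy Analysis

We use the following standard facts.

**(F1)** If $\log(dP/dP')\le\varepsilon$ outside a set of $P$-probability $\delta$, then $P\preceq_{\varepsilon,\delta}P'$. For $\varepsilon\le1$, moving each law by total variation $\zeta$ adds at most $4\zeta$ to $\delta$.

**(F2)** If $P\preceq_{\varepsilon,\delta}P'$, $P'\preceq_{\varepsilon,\delta}P$ and $|Z|\le B$, then
$$\mathbb E_PZ-\mathbb E_{P'}Z\le(e^\varepsilon-1)\,\mathbb E_{P'}|Z|+2\delta B.$$
This follows by integrating the tails of the positive and negative parts of $Z$.

**(F3)** (Bun and Steinke, 2016.) Adding Gaussian noise of variance $s^2$ to a statistic with $\ell_2$-sensitivity $D$ is $D^2/(2s^2)$-zCDP. Pure $\varepsilon$-privacy implies $\varepsilon^2/2$-zCDP. The parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ell},e^{-\ell})$-privacy.

**(F4)** (See Last and Penrose, 2017.) Let $\Pi$ be a Poisson process with intensity $\nu\mu$, where $\nu$ is positive and bounded.

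- Adding an independent point with law $f\mu$ gives a law of density $\sum_{y\in\Pi}f(y)/\nu(y)$ with respect to the law of $\Pi$. This is the Mecke formula.
- A Poisson process with intensity $\nu'\mu$ of the same total mass has density $\prod_{y\in\Pi}\nu'(y)/\nu(y)$.
- If $|g|\le B$ and $V=\int g^2\nu\,d\mu$, then $|\sum_{y\in\Pi}g(y)-\int g\nu\,d\mu|\le\sqrt{2V\ell}+B\ell$ with probability at least $1-2e^{-\ell}$. This is Bernstein's inequality.

**(F5)** (Feldman et al., 2021, Theorem 3.1.) If $e^{\varepsilon_0}\le n/(16\log(2/\delta'))$, the multiset of $n$ messages from an $\varepsilon_0$-locally private defense is $(\varepsilon,\delta')$-private with $\varepsilon\le8\sqrt{e^{\varepsilon_0}\log(4/\delta')/n}+8e^{\varepsilon_0}/n$.

### Proof of Lemma 4.3

Let $n=\lceil400K^2\tau/\sqrt q\rceil$ and $w=qn\ge\tau$. The hypothesis gives $qb\le\tau/\sqrt q\le n/(400K^2)$.

Assign each time $t\le w$ a group $g(t)$, with $n$ times per group. Draw $p$ uniformly from $[-1,1]^{q\times b}$. Given $p$, draw independent $u_t\in\{\pm1\}^b$ with independent coordinates and mean $p_{g(t)}$. Set $x_t=x(g(t),u_t)$, and fix the later records arbitrarily.

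*The server can estimate $p$.* The messages released by time $w$ have indices $[w]\setminus J$, for some $J\subseteq I=\{w-\tau+1,\dots,w\}$. Let $\hat p$ be the entrywise clipping to $[-1,1]$ of
$$\frac{\sqrt b}{n}\sum_{t\in[w]\setminus J}\phi(y_t).$$
This is a function of the server's view.

Given $p$, the vectors $\phi(y_t)$ are independent, and $\mathbb E\|\phi(y_t)\|^2\le K^2qb$. The scaled sum over all of $[w]$ has mean $p$, so
$$\mathbb E\Big\|\frac{\sqrt b}n\sum_{t\le w}\phi(y_t)-p\Big\|\le\frac{Kqb}{\sqrt n}\le\frac{\sqrt{qb}}{20}.$$

The set $J$ may depend on all records and messages, so we bound its contribution uniformly. Let $\chi_t$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991), applied given $p$, yield
$$\begin{aligned}\mathbb E\Big\|\sum_{t\in J}\phi(y_t)\Big\|&\le\mathbb E\sup_{\|z\|\le1}\sum_{t\in I}|\langle z,\phi(y_t)\rangle|\\&\le K\tau+2\,\mathbb E\Big\|\sum_{t\in I}\chi_t\phi(y_t)\Big\|\le K\tau+2K\sqrt{\tau qb}\le3K\tau .\end{aligned}$$
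Clipping does not increase the distance to $p$. Hence $\mathbb E\|\hat p-p\|\le(\frac1{20}+\frac3{400})\sqrt{qb}\le\sqrt{qb}/12$. Since $\|\hat p-p\|\le2\sqrt{qb}$ always, we get $\mathbb E\|\hat p-p\|^2\le qb/6$.

*Accuracy forces correlation.* Let $Z_t=\langle\hat p_{g(t)},u_t-p_{g(t)}\rangle$. The estimate depends on $p$ only through the $u_t$. Differentiating their likelihood gives
$$\mathbb E\Big[\hat p_{gj}\sum_{t:g(t)=g}(u_{tj}-p_{gj})\,\Big|\,p\Big]=(1-p_{gj}^2)\,\frac{\partial}{\partial p_{gj}}\mathbb E[\hat p_{gj}\mid p].$$
Integrating by parts in $p_{gj}$ and summing over $g$ and $j$,
$$\sum_{t\le w}\mathbb EZ_t=2\,\mathbb E\langle p,\hat p\rangle\ge\mathbb E\|p\|^2-\mathbb E\|\hat p-p\|^2\ge\frac{qb}6 .$$

*Privacy limits correlation.* Let $\hat p'$ be the estimate when $u_t$ is resampled in the stream, and put $Z_t'=\langle\hat p'_{g(t)},u_t-p_{g(t)}\rangle$ with the original $u_t$. Given $p$, the estimate $\hat p'$ is independent of $u_t$. Thus $\mathbb EZ'_t=0$ and $\mathbb E|Z_t'|\le\sqrt b$. Both $Z_t$ and $Z_t'$ are at most $2b$ in absolute value.

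Applying (F2) given $p$ and the two streams, we obtain $\mathbb EZ_t\le(e^\varepsilon-1)\sqrt b+4\delta b$. Summing over the $qn$ times gives $e^\varepsilon-1\ge\sqrt b\,(\frac1{6n}-4\delta)$. The claim follows from $n\le401K^2\tau/\sqrt q$. ∎

### Proof of Lemma 4.4

Divide all functions by $\Lambda$, so that they take values in $[0,1]$.

For the first bound on $\rho$, add independent $\mathcal N(0,\kappa^{-2})$ noise to the $k$ values of $F$. For the second, add independent $\mathcal N(0,\kappa^{-2}/(N+1))$ noise to the multiplicity of each member of $\mathcal F\cup\{0\}$. The sensitivities are at most $\sqrt k$ and $\sqrt2$, so (F3) gives the stated privacy. In both cases the error at each point is a centered Gaussian of variance at most $\kappa^{-2}$. The expected integral is therefore at most $e^{1/2}$.

For the third bound, run exponential weights over $\mathcal F\cup\{0\}$ for $T=\lceil2\kappa^2n^2\log(N+1)\rceil$ rounds. In round $i$, let $G_i$ be $n$ times the mean function under the current weights, and put $D_i=F-G_i$. Sample a point $z_i$ and a sign $\chi_i$ with density
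$$e^{\kappa\chi D_i(z)}/M_i,\qquad M_i=\int\cosh(\kappa D_i)\,d\mu,$$
with respect to $\mu$ times the uniform law on signs. Each function $f$ then gains $\chi_if(z_i)\in[-1,1]$. Output $\hat F=T^{-1}\sum_iG_i$.

Given the earlier rounds, each sample is $2\kappa$-private. By (F3), $\rho\le2T\kappa^2$, as required.

With its standard learning rate, exponential weights has regret at most $\sqrt{2T\log(N+1)}$ for gains in $[-1,1]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Since $F/n$ is a mixture of the functions, every run satisfies
$$\kappa\sum_i\chi_iD_i(z_i)\le\kappa n\sqrt{2T\log(N+1)}\le T.$$
Each factor $M_ie^{-\kappa\chi_iD_i(z_i)}$ has conditional mean one given the earlier rounds. Therefore $\mathbb E\prod_iM_i\le e^T$. Hölder's inequality on points and signs, followed by Jensen's inequality, gives
$$\mathbb E\int\cosh\big(\kappa(F-\hat F)\big)\,d\mu\le\mathbb E\prod_iM_i^{1/T}\le e.\qquad∎$$

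### Proof of Lemma 4.5

For large $\tau$ we have $\lambda\asymp\gamma\tau$ and $h\le\ell$, and $\Lambda^2\ell/\lambda$ is smaller than any fixed constant. Let two streams differ at an index $i$ in epoch $e$. Primes refer to the second stream.

*Step 1: reduction to one job.* Replace the messages created in epochs $e$ and $e+1$ by their shadows. This changes either view with probability at most $\tau^2e^{-\ell}$.

Also reveal all flags, and the job of each released message. The flags have the same law under both streams, so we condition on them. The jobs are then independent, and only job $e$ can depend on $x_i$. It does not depend on $x_i$ if $\xi_i\ne0$, so assume $\xi_i=0$.

The job expects at least $8\lambda$ cover messages per slot. By the Chernoff bound, the flags cause an abort with probability at most $2Se^{-\lambda}$. We fix flags that do not.

*Step 2: Poisson form.* The Poisson tail bound shows that the counts $n_s$ cause an abort with probability at most
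$$4S\exp\Big(-\frac{(2\lambda)^2}{2(4\lambda S+2\lambda)}\Big)\le4Se^{-\lambda/(3S)}\le4Se^{-\ell}.$$
Outside this event, the job agrees with an ideal job that never aborts and draws from an endless i.i.d. sequence with law $\mu$.

Condition on $\hat F=(\hat F_s)_{s\le S}$, which is independent of the shadows and counts given the flags. In the ideal job, the messages drawn in each slot form a Poisson process with intensity $2\lambda\mu$. Independent holding decisions split it into two independent Poisson processes. Hence the drawn messages released by Steps 4 and 5 of Algorithm 1 in slot $s$ form independent Poisson processes $\Pi_s$, with intensities $\nu_s\mu$, where
$$\nu_1=\lambda-\bar W_1,\qquad\nu_s=2\lambda-\bar W_s+\bar W_{s-1}\quad(2\le s\le2S).\tag{5}$$
Those marked for holding in slot $2S$ form a further independent process $\Pi_{2S+1}$ with intensity $\lambda\mu$.

Apart from $\tilde y_i$, the remaining output consists of the other data messages, the cover messages that bypass the reservoir, and the final contents of the reservoir. The last part consists of $\max\{0,\,2\lambda(2S+1)-\sum_s|\Pi_s|\}$ fresh samples from $\mu$. All of this can be simulated without $x_i$.

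It therefore suffices to compare the laws of $\hat F$ and $(\Pi_s)_s$, with the point $\tilde y_i$ added to the process of its slot $r\le S$.

*Step 3: the estimates.* Record $i$ belongs to $h$ dyadic intervals, each containing at most $Sm$ records. Moreover $\kappa=O(\Lambda\ell^2/(\gamma\tau))$. By Lemma 4.4 and (F3), $\hat F$ is $(\varepsilon_1,e^{-\ell})$-private with
$$\varepsilon_1=h\rho+2\sqrt{h\rho\ell}=O\Big(\Big(\frac\Lambda\gamma\Big)^2\ell^5\,\frac{\min\{\sqrt N,\sqrt k,S\sqrt{\log N}\}}\tau\Big).$$
The hypothesis $\varepsilon\le1$ ensures that the square root dominates.

Let $\mathcal B=\{y:\max_s|W_s(y)|>\lambda/4\}$, computed for the first stream. At any point of $\mathcal B$, one of fewer than $2S$ interval estimates errs by more than $\lambda/(4h)=\Lambda\ell/\kappa$. Markov's inequality and Lemma 4.4 give $\mathbb E\,\mu(\mathcal B)\le4eS\,e^{-\ell}$ under the first stream.

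*Step 4: removing the clipping.* Fix a value of $\hat F$. Put $f=f_{x_i}$, $f'=f_{x_i'}$ and $v=f-f'$, so that $|v|\le\Lambda$ and $\int v\,d\mu=0$. By (3) and (4), $W_s'=W_s-\theta_sv$, where
$$\theta_s=0\ \ (s<r),\qquad\theta_s=1\ \ (r\le s\le S),\qquad\theta_s=2-s/S\ \ (s>S).$$
Replace $\bar W_s$ by $W_s\mathbf 1_{\mathcal B^c}$, and $\bar W'_s$ by $W_s\mathbf 1_{\mathcal B^c}-\theta_sv$. Since $\Lambda\le\lambda/4$, the replacements give valid holding probabilities and agree with the originals outside $\mathcal B$. Either output changes only if a drawn message lies in $\mathcal B$, which has probability at most $4\lambda S\mu(\mathcal B)$.

After this replacement, (5) gives $\frac34\lambda\le\nu_s\le\frac52\lambda$ and
$$\nu'_r=\nu_r+v,\qquad\nu'_s=\nu_s-v/S\quad(S<s\le2S).$$
All other intensities agree.

*Step 5: cancellation in slot $r$.* By (F4), the log-likelihood ratio of this slot is
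$$L_1=\log\sum\frac f{\nu_r}-\log\sum\frac{f'}{\nu_r+v}-\sum\log\Big(1+\frac v{\nu_r}\Big),$$
where the sums run over the observed points. Put $X=\sum f/\nu_r$ and $Y=\sum f'/\nu_r$. The Poisson part of each sum has mean one, and the added point contributes $O(\Lambda/\lambda)$.

By (F4), with probability $1-O(e^{-\ell})$ under the first stream, there are at most $4\lambda$ points and
$$|X-1|+|Y-1|=O\big(\Lambda\sqrt{\ell/\lambda}\big).$$
Replacing $f'/(\nu_r+v)$ by $f'/\nu_r$, or $\log(1+v/\nu_r)$ by $v/\nu_r$, costs $O(\Lambda^2/\lambda^2)$ per point. Therefore
$$L_1=(\log X-X)-(\log Y-Y)+O(\Lambda^2/\lambda)=O(\Lambda^2\ell/\lambda).$$
The last step uses $\log z-z=-1+O((z-1)^2)$ near $z=1$.

*Step 6: the draining slots.* Their log-likelihood ratio is
$$L_2=-\sum_{s=S+1}^{2S}\ \sum_{y\in\Pi_s}\log\Big(1-\frac{v(y)}{S\nu_s(y)}\Big).$$
Each summand is $O(\Lambda/(S\lambda))$. Since $\int v\,d\mu=0$, the mean of $L_2$ under the first stream is $O(\Lambda^2/(S\lambda))$. Its variance obeys the same bound. Applying (F4) to these slots jointly gives $L_2=O(\Lambda\sqrt{\ell/(S\lambda)})$ with probability at least $1-2e^{-\ell}$.

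*Step 7: combining the bounds.* By (F1) and Steps 4–6, every event $A$ satisfies
$$P(A\mid\hat F)\le\min\{1,e^{\varepsilon_2}P'(A\mid\hat F)\}+O\big(e^{-\ell}+\lambda S\mu(\mathcal B)\big),$$
where $\varepsilon_2=O\big(\Lambda^2\ell/\lambda+\Lambda\sqrt{\ell/(S\lambda)}\big)$.

Integrate over $\hat F$ under the first stream, and apply the privacy of $\hat F$ to the first term. Including the errors from Steps 1 and 2, we obtain privacy parameters $\varepsilon_1+\varepsilon_2$ and $O(\tau^3e^{-\ell})\le\delta$. The term $\Lambda^2\ell/\lambda$ is absorbed by the bound on $\varepsilon_1$. ∎

### Proof of Theorem 4.6

*Upper bound.* We first show that Assumption 4.1, with $\Lambda/\gamma\le e^{C_0\sqrt{\log\tau}}$ and $\tau$ large, implies
$$\varepsilon^*(R,\tau)=O\big((\Lambda/\gamma)^2\ell^5\,\Psi(N,k,\tau)\big).\tag{6}$$
The right side is below 1 for large $\tau$, because $\Psi\le\tau^{-1/2}$. There are three cases.

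- If the first term of $\Psi$ is smallest, use Lemma 4.5 with the largest power of two $S\le\lambda/(3\ell)$.
- If the second is smallest, then $\log N\le\tau$. Use the largest power of two $S\le(\tau/\log N)^{1/3}$, which is at most $\lambda/(3\ell)$ for large $\tau$.
- If the third is smallest, release the messages in blocks of $\tau$. Replacing the affected block by shadows costs $\tau e^{-\ell}$ in total variation. The defense $\tilde R$ is $\log(\Lambda/\gamma)$-locally private, so (F5) with $\delta'=e^{-\ell}$ gives (6).

An $\varepsilon_0$-locally private defense satisfies (2) exactly. Take $\mu=R_{x_0}$ for any record $x_0$, $\gamma=e^{-\varepsilon_0}/2$, and
$$f_x=\frac{dR_x/d\mu-\gamma}{1-\gamma}\le2e^{\varepsilon_0}.$$
Now apply (6).

*Lower bound.* Let $q$ be a power of two, let $H\in\{\pm1\}^{q\times q}$ be a Hadamard matrix, and put $\alpha=\tanh(\varepsilon_0/2)$. On the record $(g,u)$, output $(i,j,\chi)\in[q]\times[b]\times\{\pm1\}$ with probability
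$$\frac{1+\alpha\chi H_{gi}u_j}{2qb}.$$
This defense is $\varepsilon_0$-locally private, with $q2^b$ records and $2qb$ messages. By orthogonality of $H$, the map $\phi(i,j,\chi)=\alpha^{-1}\sqrt b\,\chi\,(He_i)\otimes e_j$ satisfies Assumption 4.2 with $K=1/\alpha$.

Since $\delta\le\tau^{-2}$, Lemma 4.3 gives $\varepsilon\ge c\sqrt{qb}/\tau$ whenever $q^{3/2}b\le\tau$ and $\tau$ is large. It remains to choose $q$ and $b$. Note that
$$(\tau\Psi)^2=\min\{N,\ k,\ (\log N)^{1/3}\tau^{2/3},\ \tau\}.$$

If $N\le\tau^2$, take $b=1$ and the largest power of two $q\le\min\{N/2,k/2,\tau^{2/3}\}$. All constraints hold, and $qb=\Omega\big((\tau\Psi)^2/(\log\tau)^{1/3}\big)$.

If $N>\tau^2$, take $b=\lfloor\min\{\frac12\log_2N,k/2,\tau\}\rfloor$ and the largest power of two $q\le\min\{k/(2b),(\tau/b)^{2/3}\}$. Both $q$ and $2^b$ are at most $\sqrt N$, so all constraints hold. Moreover,
$$qb\ge\tfrac12\min\{k/2,\ b^{1/3}\tau^{2/3}\}=\Omega\big((\tau\Psi)^2\big),$$
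where we used $k^{1/3}\tau^{2/3}\ge\min\{k,\tau\}$. ∎

### Proof of Theorem 4.7

*Upper bound.* Let $\mu=\mathcal N(0,\sigma^2I_d)$ and $r_x=dR_x/d\mu$. Set
$$\zeta=e^{-\ell}/5,\qquad B=\frac1{2\sigma^2}+\frac{\sqrt{2\log(1/\zeta)}}\sigma,\qquad\gamma=e^{-B}.$$
Under both $\mu$ and $R_x$, the variable $\log r_x$ is Gaussian with variance $\|x\|^2/\sigma^2$ and mean $\pm\|x\|^2/(2\sigma^2)$. Thus $|\log r_x|>B$ has probability at most $2\zeta$ under either law.

The function $g_x=(r_x-\gamma)\mathbf 1\{|\log r_x|\le B\}$ is nonnegative and lies within $4\zeta$ of $r_x-\gamma$ in $L^1(\mu)$. Put $f_x=g_x/\int g_x\,d\mu$. For large $\tau$ we have $\gamma\le\frac12$ and $f_x\le4e^B$, and the mixture (2) is within total variation $4\zeta$ of $R_x$.

Rounding $x$ to a $\sigma\zeta$-net of the ball costs at most $\zeta$ more. Such a net has at most $(1+2/(\sigma\zeta))^d$ points. Assumption 4.1 therefore holds with $\log N=O(d\log\tau)$ and $\Lambda/\gamma=4e^{2B}=e^{O(\sqrt{\log\tau})}$. Now apply (6).

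*Lower bound.* Let
$$j=\lceil1/\omega\rceil,\qquad b=\Big\lfloor\frac{\min\{d,\tau\}}{j+1}\Big\rfloor,\qquad q=\lfloor(\tau/b)^{2/3}\rfloor .$$
For large $\tau$ we have $b^j\ge\tau/(2j+2)^j\ge q\ge1$. We can thus identify the groups with distinct tuples $(g_1,\dots,g_j)\in[b]^j$. Use the unit vectors
$$x(g,u)=(j+1)^{-1/2}\big(e_{g_1},\dots,e_{g_j},\,u/\sqrt b\big),$$
padded with zeros.

The first $j+1$ blocks $y^{(1)},\dots,y^{(j+1)}\in\mathbb R^b$ of a message are independent. Let $\phi(y)$ be the tensor $\bigotimes_{i=1}^{j+1}\big(\sqrt{j+1}\,y^{(i)}\big)$, with its first $j$ indices restricted to the chosen tuples. Its mean is $e_g\otimes u/\sqrt b$.

Its second-moment matrix is a principal submatrix of a Kronecker product of $j+1$ matrices, each of norm $(j+1)\sigma^2+1$. So Assumption 4.2 holds with $K^2=((j+1)\sigma^2+1)^{j+1}$. Lemma 4.3 gives
$$\varepsilon=\Omega\big(\sqrt{qb}/\tau\big)=\Omega\big(b^{1/6}\tau^{-2/3}\big).\qquad∎$$

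### Proof of Proposition 5.1

Choose $x,x'$ and a set $A$ with $R_x(A)-R_{x'}(A)=\Delta$.

*Part 1.* The map $\phi=(2\cdot\mathbf 1_A-R_x(A)-R_{x'}(A))/\Delta$ satisfies Assumption 4.2 with $q=b=1$ and $K=2/\Delta$. Apply Lemma 4.3.

*Part 2.* Compare the streams $(x,x',x',\dots)$ and $(x',x',x',\dots)$. Let $Z$ be the sum of $\mathbf 1_A(y)-R_{x'}(A)$ over the messages released by time $\tau+1$. These include $y_1$, and their indices are independent of their values.

Thus $Z$ has mean $\Delta$ under the first stream. Under the second it has mean zero and variance at most $\tau+1$. By (F2),
$$\Delta\le(e^\varepsilon-1)\sqrt{\tau+1}+2\delta(\tau+1),$$
which proves the claim.

*Part 3.* Let there be $k$ messages, and put $\pi=\inf_{x,y}R_x(y)$. Use slots of length $m=\lfloor\tau/2\rfloor$ and independent epochs of $\tau$ slots. Put $\Gamma=\pi m/8$ and $h=1+\log_2\tau$. Let $C_s(y)$ count the copies of $y$ in the first $s$ slots of an epoch.

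Add independent Laplace noise of scale $\Gamma/(h\ell)$ to the count of each value in each dyadic interval of slots, and sum these to obtain $\hat C_s(y)$. After slot $s$, release the oldest copies of $y$ until their total is $\lfloor\hat C_s(y)-\Gamma\rfloor$, clipped to $[C_{s-1}(y),C_s(y)]$. Release everything when the epoch ends. All delays are below $2m\le\tau$.

With probability $1-O(\tau e^{-\ell})$, all estimates in a given epoch err by at most $\Gamma$, and every slot contains at least $4\Gamma$ copies of each value. Then no clipping occurs, and the epoch's view is a function of $U=(\hat C,C_\tau)$. Swapping two messages leaves $C_\tau$ unchanged. It therefore changes the conditional law of $U$ by a factor of at most $e^{\varepsilon_1}$, where
$$\varepsilon_1=4h^2\ell/\Gamma=O(\log^3\tau/\tau).$$

We finish with a swapping argument in the spirit of Gordon et al. (2022). Let $\mu$ be uniform, let $r_x=kR_x\le k$, and let $i$ be the changed index. Every other message can be generated by drawing from $\mu$ with probability $k\pi$ and from a residual law otherwise. Condition on which messages of the epoch are drawn from $\mu$, and let $J$ consist of their indices together with $i$. With probability at least $1-e^{-\ell}$, we have $|J|=\Omega(\tau^2)$.

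Let $P_0$ be the law in which $y_i\sim\mu$ as well. Under $P_0$, the messages indexed by $J$ are exchangeable. For any record $x$ at index $i$ and any event $E$, we have $P_x(U\in E)=\mathbb E_0[r_x(y_i)\mathbf 1\{U\in E\}]$. Swapping $i$ with each $t\in J$ and averaging shows that this lies within a factor $e^{\pm\varepsilon_1}$ of
$$\mathbb E_0\Big[\mathbf 1\{U\in E\}\,\frac1{|J|}\sum_{t\in J}r_x(y_t)\Big].$$
By Hoeffding's inequality, the average is $1+O(\sqrt\ell/\tau)$ outside an event of probability $2e^{-\ell}$, and it is always at most $k$. Comparing two records through $P_0$ gives privacy parameters $2\varepsilon_1+O(\sqrt\ell/\tau)$ and $O(\tau e^{-\ell})\le\delta$. ∎
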